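# No Linear or Second-Order Cone Penalty of Polynomial Size Is Near-Minimax for Every Design

Claude

*Autonomous unpublished manuscript*

With orthogonal predictors, the lasso and the adaptive lasso come within a logarithmic factor of the ideal risk. Best-subset selection does so for every design. We ask whether an $\ell_1$-type penalty can do the same when it is tailored to the design, and show that it cannot. In the Gaussian linear model, for every $\varepsilon>0$ and all large $n$, we construct a design with polynomially many predictors and a family of sparse signals on which subset selection has risk $O(n^{\log 2+\varepsilon}\log n)$, where $\log 2<.7$. Consider any nonnegative convex penalty that vanishes at the origin and has a linear or second-order cone description of size at most $n^{c\log\log n}$. For a random signal from the family, penalized least squares has loss at least $n^{1-o(1)}$ with probability tending to 1, even with oracle tuning. The same holds for the adaptive lasso with any fixed linear pilot estimator and any fixed weight exponent. The penalty and the pilot may depend on the design in any way. The fit need not be sparse, and no complexity assumption is used.

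KEY WORDS: Adaptive lasso; Extended formulation; Lower bound; Oracle inequality; Risk inflation; Variable selection.

## 1. INTRODUCTION

A method for sparse regression should predict about as well as the best submodel, and it should be easy to compute. Penalties of $\ell_1$ type are popular because they promise both. This article concerns how far that promise extends.

Consider the model
$$y=X\beta^*+z,\qquad z\sim N(0,I_n),$$
where $X$ is a fixed $n\times p$ matrix. Write $\theta=X\beta^*$. The loss of a fit $\hat\theta$ is $\|\hat\theta-\theta\|^2$, and its risk $R(\hat\theta)$ is the expected loss. Let $\Pi_S$ be the projection onto the span of the predictors in $S$. The ideal risk is
$$R(\text{ideal})=\min_S\big\{\|\theta-\Pi_S\theta\|^2+|S|\big\},$$
which is at most $k$ if $\beta^*$ is $k$-sparse. In the spirit of Donoho and Johnstone (1994), we call a procedure *near-minimax* if, for all $\beta^*$,
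$$R(\hat\theta)\le C\log p\,\{1+R(\text{ideal})\}.\tag{1}$$
Penalized subset selection satisfies (1) for every design, with a universal $C$ (Foster and George 1994; Birgé and Massart 2001).

Zou (2006) showed that a defect of the lasso (Tibshirani 1996) can be repaired without giving up convexity. His adaptive lasso reweights the $\ell_1$ penalty by a pilot estimate. It has the oracle properties for fixed $p$, and it is near-minimax for orthogonal predictors. He concluded that $\ell_1$ methods can match their nonconvex competitors, and proposed ridge-based weights for $p>n$. Many other repairs are available: one can transform the coefficients, group them, or add derived predictors. Does every design admit some repair, of manageable size, that achieves (1)?

Earlier negative results treat particular forms of penalty. Fast rates for the lasso hold under design conditions (Bickel, Ritov, and Tsybakov 2009) that cannot be dropped (Dalalyan, Hebiri, and Lederer 2017; Bellec 2018). Zhang, Wainwright, and Jordan (2017) gave a design that defeats every coordinate-separable convex penalty. Kelner, Koehler, Meka, and Rohatgi (2021) gave random designs that defeat the lasso after any linear preconditioning. These two works are the closest to ours. Their gaps are larger than ours, but they concern narrower classes. In particular, they leave open the use of enlarged dictionaries, which does repair some ill-conditioned problems (Kelner, Koehler, Meka, and Rohatgi 2023). Celentano and Montanari (2022) studied barriers for convex penalties in a different setting, that of independent Gaussian predictors with $n$ proportional to $p$.

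There are also results for all efficient algorithms, but they rest on unproved assumptions. Zhang, Wainwright, and Jordan (2014) and Foster, Karloff, and Thaler (2015) required the fitted model to be sparse. Kelner, Koehler, Meka, and Rohatgi (2024) and Buhai, Ding, and Tiegel (2024) allowed dense fits, under conjectures about sparse principal components.

We answer the question in the negative, without such assumptions. One design defeats all penalties with a linear or second-order cone description of polynomial size, however much computation is spent on choosing the penalty. Their loss is within logarithmic factors of $n$, the risk of not smoothing at all, whereas subset selection has risk below $n^{.7}$. The same design defeats the adaptive lasso with linear pilots. To our knowledge, this is the first unconditional lower bound of this kind for sparse regression that is stated in terms of the size of the convex program.

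Our argument uses the theory of extended formulations. The factorization of slacks is due to Yannakakis (1991), with a conic version by Gouveia, Parrilo, and Thomas (2013) and a version for relaxations by Braun, Fiorini, Pokutta, and Steurer (2015). We borrow the ideas of viewing factors as densities of high entropy (Chan, Lee, Raghavendra, and Steurer 2016), of bounding the order of semidefinite blocks (Fawzi and Parrilo 2013), and of rescaling factors (Briët, Dadush, and Pokutta 2015). Our contributions are the design and an argument that applies these tools to statistical loss.

Section 2 describes the procedures and the design, and states the main bound. Section 3 treats adaptive weights. Section 4 gives a consequence for random designs and discusses the limits of the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. PENALTIES OF POLYNOMIAL SIZE CAN BE FAR FROM MINIMAX

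### 2.1 Definitions

We allow the statistician to replace $X$ by any fixed $n\times q$ *working design* $U$ and to report $\hat\theta=U\hat b$. A *penalty* is a convex function $J:\mathbb R^q\to[0,\infty]$ with $J(0)=0$. Both $U$ and $J$ may depend on $X$.

*Definition 1.* The penalty $J$ has *size* $N$ and *order* $m$ if, for every $\tau\ge0$, the set $\{b:J(b)\le\tau\}$ has the form
$$\{b:\ \text{for some }v,\ (b,v)\in\mathcal E\text{ and }F_i(b,v)\succeq0,\ i=1,\dots,N\}.$$
Here $\mathcal E$ is an affine subspace, and each $F_i$ is an affine map into symmetric matrices of order at most $m$.

Order 1 is linear programming. Order 2 is second-order cone programming, where a cone of dimension $d$ contributes $O(d)$ to the size. There is no restriction on the number of auxiliary variables, the number of equations, or the numerical coefficients.

A weighted lasso has order 1 and size $2q+1$. The generalized lasso, the sorted $\ell_1$ penalty, the elastic net, and the overlapping and latent group lassos have order at most 2. Their sizes are polynomial in the numbers of coefficients and of penalty terms (see Ben-Tal and Nemirovski 2001 for the calculus of such descriptions).

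*Definition 2.* Let $K\ge1$. A measurable choice of $\hat b$ is a *$(J,K)$-procedure* if, for each outcome, there is a convex $\hat J$ with $J\le\hat J\le KJ$ and $\hat J(\hat b)<\infty$ such that
$$\hat b\ \text{ minimizes }\ \|y-Ub\|^2\ \text{ over }\ \{b:\hat J(b)\le\hat J(\hat b)\}.$$
The choice may depend on $y$, on external randomness, and even on $\beta^*$.

With $K=1$, this includes any minimizer of $\|y-Ub\|^2+\lambda J(b)$, for any rule for choosing $\lambda>0$. It also includes the constrained and square-root forms. Larger values of $K$ allow the shape of the penalty to adapt to the data.

### 2.2 A Difficult Design

*Theorem 1* (Design). Fix $\varepsilon>0$. For every large $n$ there are an $n\times p$ design $X$ with columns of length $\sqrt n$, an integer $k\le n^{\log2+\varepsilon}$, and $k$-sparse vectors $\beta_1,\dots,\beta_M$ with the following properties. Write $\theta_t=X\beta_t$ and $L=\log M$. Then $\|\theta_t\|^2=n$ for all $t$, and every unit vector $a\in\mathbb R^n$ satisfies
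$$\#\{t:\ |a^T\theta_t|>8\sqrt L\}\le n.\tag{2}$$
With constants depending only on $\varepsilon$, either of the following can be arranged:

(a) $p\le n^{C}$ and $L\asymp\log n\,\log\log n$;

(b) $p\le n^{C\log\log n}$ and $L\asymp(\log n)^2$.

In both cases $M$ grows faster than any power of $n$ and $p$, whereas $L$ is polylogarithmic. Property (2) says that no direction fixed in advance captures more than a fraction $64L/n$ of the energy of a typical signal. With orthonormal predictors, by contrast, some predictor captures a fraction at least $1/k$ of any $k$-sparse signal.

The predictors are random projections of tensor powers $w^{\otimes s}$. The signals come from symmetrized products of $s$ nearly orthogonal vectors. By polarization, such a product is a combination of $2^s$ tensor powers. Yet superpolynomially many such products have pairwise correlations at most about $e^{-s}$. The exponent $\log2$ is the ratio of these two rates. The same two rates appear in color-coding (Alon, Yuster, and Zwick 1995).

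From now on, $X$ is either design of Theorem 1. We draw $t$ uniformly from $\{1,\dots,M\}$, independently of $z$, and observe $y=\theta_t+z$. The signal-to-noise ratio is 1. All limits are as $n\to\infty$.

### 2.3 The Lower Bound

*Theorem 2* (Small convex programs). Suppose that $J$ has size at most $\sqrt M$ and order $m$, and that $Km\le n^{1/3}$. Then, uniformly over working designs, such penalties, and $(J,K)$-procedures,
$$P\left(\|\hat\theta-\theta_t\|^2\le\frac{n}{K^2m^2L^3}\right)\to0.$$

For $K=1$ and $m\le2$, the loss is thus at least $n^{1-o(1)}$. By (1), subset selection has risk $O(k\log p)$ on the same problem. The permitted size is $n^{c\log\log n}$ in case (a) and $n^{c\log n}$ in case (b), for some $c>0$.

*Remark 1.* The theorem holds for the best point on the solution path, chosen with knowledge of the signal. No improvement in cross-validation can help.

*Remark 2.* For this family of signals, the size bound is sharp up to squaring. Take $U=[\theta_1,\dots,\theta_M]$ and constrain $\|b\|_1\le1$. This program has size $2M+1$. Its loss is at most $z^T(\hat\theta-\theta_t)\le2\max_{t'}|z^T\theta_{t'}|$, so its risk is $O(\sqrt{nL})$.

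*Remark 3.* The mechanism is as follows. If the fit is accurate, then its residual is close to $z$, and the optimality conditions certify that this residual has a small inner product with many other fitted signals. A small program must build all these certificates from a few nonnegative factors. By (2), each factor carries too little information about the signals.

## 3. ADAPTIVE WEIGHTS

### 3.1 Arbitrary Pilots

Consider the penalty $\sum_j\hat w_j|b_j|$ on polynomially many working predictors, with weights computed in any way. Suppose that there are fixed $w_j>0$ such that the largest of the ratios $\hat w_j/w_j$ is always at most $K$ times the smallest. After rescaling, this is a $(J,K)$-procedure with $J(b)=\sum_jw_j|b_j|$.

By Theorem 2, near-minimax risk requires $K\ge n^{.15}$ when $\varepsilon$ is small and $n$ is large. This is so even if the pilot is the true coefficient vector.

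### 3.2 Linear Pilots

The weights of Zou (2006) are unbounded, so they need a separate argument. Let $\tilde b=Hy$, where $H$ is any fixed $q\times n$ matrix. Examples are minimum-norm least squares, marginal regression, and ridge regression with a fixed parameter. Define
$$\hat\theta_\lambda=U\hat b_\lambda,\qquad \hat b_\lambda\in\arg\min_b\ \|y-Ub\|^2+2\lambda\sum_{j=1}^q\frac{|b_j|}{|\tilde b_j|^\gamma}.$$
Predictors corresponding to zero rows of $H$ are omitted.

*Theorem 3* (Adaptive lasso). Fix $\gamma>0$. Uniformly over $q\le\sqrt M$, $U$, and $H$,
$$P\left(\inf_{\lambda>0}\|\hat\theta_\lambda-\theta_t\|^2<\frac n{L^{\gamma+2}}\right)\to0.$$

By a union bound, the loss remains at least $n^{1-o(1)}$ if $\gamma$ and $H$ are selected from a list of fixed length. This covers cross-validation over $\lambda$ and $\gamma\in\{.5,1,2\}$.

### 3.3 Failure of the Oracle Inequality

Since $R(\text{ideal})\le k$ for each $\beta_t$, averaging over $t$ gives the following.

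*Corollary 1.* Take design (a) with $\varepsilon=.005$. For all large $n$, every procedure in Theorem 2 with $K=1$ and $m\le2$, and every adaptive lasso in Theorem 3 with any choice of $\lambda$, satisfies
$$\max_{\beta^*\in\{\beta_1,\dots,\beta_M\}}\frac{R(\hat\theta)}{1+R(\text{ideal})}\ \ge\ n^{.3}\ \ge\ p^{c},$$
where $c>0$ is an absolute constant.

Thus the logarithmic factor in (1) becomes a power of $p$.

## 4. FURTHER EXTENSIONS

### 4.1 Random Designs

The obstruction persists without noise. Let $\tilde X$ have $n_0$ independent $N(0,X^TX/n)$ rows, drawn independently of $t$, and observe $\tilde X\beta_t$. We say that $J$ *succeeds* if every minimizer $\hat\beta$ of $J(\beta)$ subject to $\tilde X\beta=\tilde X\beta_t$ has zero prediction error, that is, $X\hat\beta=X\beta_t$.

*Corollary 2.* Let $J$ be a seminorm on $\mathbb R^p$ of order at most 2 and size at most $\sqrt M$. It may depend on the population covariance, but not on the sample. If $n_0\le n/L^4$, then the probability that $J$ succeeds tends to 0. In contrast, every sparsest solution has zero prediction error almost surely once $n_0\ge k+1$.

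Because $1/\log2>1.44$, these programs need more than $k^{1.44}$ observations when $\varepsilon$ is small.

### 4.2 What Is Not Covered

The results do not show that all efficient algorithms fail. They do not cover semidefinite programs with large blocks. Nor do they cover nonlinear pilots whose weights have a very wide range, such as a lasso pilot or repeated reweighting. Some restriction on the pilot is unavoidable, because weights equal to 0 and $\infty$ can reproduce best-subset selection.

We do not know whether the exponent $\log 2$ can be replaced by an arbitrarily small one, or whether the bound on size can be made exponential.

## 5. CONCLUSION

For fixed $p$, reweighting makes the $\ell_1$ penalty an oracle procedure. For general designs in high dimensions, we have shown that a polynomial gap in prediction risk separates subset selection from every linear or second-order cone penalty of polynomial size. Weights of the adaptive lasso form built from a linear pilot do not close the gap. Conditions on the design are therefore needed for this whole class of methods to be near-minimax.

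## APPENDIX: PROOFS

Throughout, $\kappa=8\sqrt L$. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\operatorname{per}$ for the permanent.

### A Bound on Permanents

*Lemma A.1.* Let $0<\eta<1/5$. If a real $s\times s$ matrix $O$ has $\|O\|_{\rm op}\le(1+\eta)^2$ and $\|O\|_F\le\eta^2\sqrt s$, then, for all large $s$,
$$|\operatorname{per}O|\le e^{-(1-5\eta)s}.$$

*Proof.* Take a singular value decomposition $O=O_1\Sigma O_2^T$, with singular values $\sigma_i$. Let $\xi$ be a standard complex Gaussian vector. By Wick's formula,
$$\operatorname{per}O=E\prod_{i=1}^s(O_1\Sigma^{1/2}\xi)_i\,\overline{(O_2\Sigma^{1/2}\xi)_i}.$$
Both vectors have squared length $Y=\sum_i\sigma_i|\xi_i|^2$. The inequality of arithmetic and geometric means gives $|\operatorname{per}O|\le s^{-s}EY^s$.

Put $\tau=(1+\eta)^{-3}$. The $|\xi_i|^2$ are independent standard exponential variables, so
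$$EY^s\le s!\,\tau^{-s}Ee^{\tau Y}=s!\,\tau^{-s}\prod_i(1-\tau\sigma_i)^{-1}.$$
Since $\tau\sigma_i\le1/(1+\eta)$, we have $-\log(1-\tau\sigma_i)\le\sigma_i/\eta$. Also $\sum_i\sigma_i\le\sqrt s\|O\|_F\le\eta^2s$. Hence $|\operatorname{per}O|\le s!\,s^{-s}e^{4\eta s}$, and Stirling's formula finishes the proof.

### Proof of Theorem 1

Choose $0<\eta<1/5$ with $\log2/(1-5\eta)<\log2+\varepsilon$, and an integer $A\ge8/\eta^4$. Put
$$s=\lceil\log n/(1-5\eta)\rceil,\qquad d=As,\qquad k=2^s.$$
Then $k\le n^{\log2+\varepsilon}$ for large $n$.

*Step 1: Frames.* We construct $d\times s$ matrices $V_1,\dots,V_M$ with unit columns such that
$$\|V_t\|_{\rm op}\le1+\eta,\qquad\|V_t^TV_{t'}\|_F\le\eta^2\sqrt s\quad(t\ne t').\tag{A.1}$$

In case (a), partition $\{1,\dots,d\}$ uniformly at random into ordered blocks $B_1,\dots,B_s$ of size $A$. Let the columns of $V$ be the block indicators divided by $\sqrt A$. They are orthonormal.

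Let $V'$ be an independent copy. Call $B_i$ *bad* if two of its elements lie in the same block of the second partition. Row $i$ of $V^TV'$ has squared length $1/A$ if $B_i$ is not bad, and at most 1 otherwise. So the second inequality in (A.1) holds unless at least $j=\lceil\eta^4s/2\rceil$ blocks are bad.

There are at most $2^sA^{2j}$ ways to choose $j$ blocks and a pair in each. Reveal the positions of these $2j\le d/2$ elements in the second partition one at a time. The second element of each pair joins the block of the first with conditional probability at most $A/(d/2)=2/s$. The failure probability is therefore at most
$$2^s(2A^2/s)^j=\exp\{-(\eta^4/2+o(1))s\log s\}.$$
By a union bound, $M=\lfloor\exp(\eta^4s\log s/5)\rfloor$ independent copies satisfy (A.1) with positive probability.

In case (b), let the entries of $V$ be independent random signs divided by $\sqrt d$. Then $\|V\|_{\rm op}\to1+A^{-1/2}<1+\eta$ in probability (Yin, Bai, and Krishnaiah 1988). Fix $V$ with $\|V\|_{\rm op}\le1+\eta$. As a function of the signs in $V'$, the quantity $\|V^TV'\|_F$ is convex and $(2/\sqrt d)$-Lipschitz. Its second moment is $s/A$, so its median is at most $\sqrt{2s/A}\le\eta^2\sqrt s/2$.

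A convex 1-Lipschitz function of independent signs exceeds its median by more than $x$ with probability at most $4e^{-x^2/16}$ (Talagrand 1995). Thus $\|V^TV'\|_F>\eta^2\sqrt s$ has probability at most $4e^{-s^2/32}$. Draw $M=\lfloor e^{s^2/100}\rfloor$ independent copies, each conditioned on $\|V\|_{\rm op}\le1+\eta$. For large $s$ the conditioning at most doubles the last probability, so (A.1) again holds with positive probability.

*Step 2: Sparse and nearly orthogonal tensors.* For $V=[v_1,\dots,v_s]$, define
$$\Psi(V)=(s!)^{-1/2}\sum_\pi v_{\pi(1)}\otimes\cdots\otimes v_{\pi(s)},$$
where the sum is over permutations. Then $\langle\Psi(V),\Psi(V')\rangle=\operatorname{per}(V^TV')$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries (Marcus 1963), so $\|\Psi(V)\|\ge1$. By Lemma A.1, the unit vectors $\psi_t=\Psi(V_t)/\|\Psi(V_t)\|$ satisfy
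$$|\langle\psi_t,\psi_{t'}\rangle|\le1/n\qquad(t\ne t').\tag{A.2}$$

The polarization identity states that
$$\sum_\pi v_{\pi(1)}\otimes\cdots\otimes v_{\pi(s)}=2^{-s}\sum_{\zeta\in\{\pm1\}^s}\zeta_1\cdots\zeta_s\,(V\zeta)^{\otimes s}.$$
Let $\mathcal W=\{\pm1\}^d$ in case (a), and $\mathcal W=\{-s,\dots,s\}^d\setminus\{0\}$ in case (b). Each $V_t\zeta$ is a multiple of an element of $\mathcal W$. So each $\psi_t$ is a combination of at most $k$ of the tensors $w^{\otimes s}$, $w\in\mathcal W$. The numbers $p=|\mathcal W|$ and $L=\log M$ are as stated in the theorem.

*Step 3: Projection.* Let $G$ be an $n\times d^s$ matrix of independent standard normal variables. Since $L=o(n)$, with probability tending to 1 we have $\|G\psi_t\|\ge\sqrt n/2$ for all $t$.

Consider the at most $(2M)^n$ vectors $\bar\psi=n^{-1}\sum_{t\in I}\pm\psi_t$ with $|I|=n$. By (A.2), $\|\bar\psi\|^2\le2/n$. For a unit vector $v$, we have $P(\|Gv\|>\sqrt n+x)\le e^{-x^2/2}$. Take $x=2\sqrt{n\log(2M)}$. With probability tending to 1, all these vectors satisfy $\|G\bar\psi\|\le4\sqrt L$.

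Fix $G$ with both properties and with all $Gw^{\otimes s}$ nonzero. No unit vector $a$ can have $|a^TG\psi_t|>4\sqrt L$ for $n$ values of $t$, since a suitable choice of signs would then give $a^TG\bar\psi>4\sqrt L$.

Let the columns of $X$ be the vectors $Gw^{\otimes s}$, rescaled to length $\sqrt n$. Let $\theta_t=\sqrt n\,G\psi_t/\|G\psi_t\|$. Each $\theta_t$ is a combination of at most $k$ columns. The factor $\sqrt n/\|G\psi_t\|$ is at most 2, so (2) holds.

### Proof of Theorem 2

Write $\theta=\theta_t$, $e=\hat\theta-\theta$, and $\rho=y-\hat\theta=z-e$. For $r>0$, define the event
$$\mathcal G=\{\|e\|\le r,\ \|z\|\le2\sqrt n,\ |z^T\theta|\le r\sqrt n\}.$$
If $r\to\infty$, then the last two conditions hold with probability tending to 1. On $\mathcal G$,
$$\rho^T\hat\theta=z^T\theta+z^Te-e^T\theta-\|e\|^2\le4r\sqrt n.\tag{A.3}$$

Take $r=\sqrt n/(KmL^{3/2})$, so that $\kappa\le r\le\sqrt n$ for large $n$. If the theorem is false, then there is $\alpha>0$ such that, for arbitrarily large $n$, some admissible procedure has $P(\mathcal G)\ge3\alpha$. Constants in $O(\cdot)$ may depend on $\alpha$.

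*Step 1: A common sublevel set.* Let $\tau$ be a median of $J(\hat b)$ given $\mathcal G$. The events
$$\mathcal A=\mathcal G\cap\{J(\hat b)\ge\tau\},\qquad\mathcal B=\mathcal G\cap\{J(\hat b)\le\tau\}$$
each have probability at least $3\alpha/2$. Consider an outcome in $\mathcal A$ and any $b$ with $J(b)\le\tau$. By convexity and $J(0)=0$,
$$\hat J(b/K)\le KJ(b/K)\le J(b)\le\hat J(\hat b).$$
The first-order condition in Definition 2 gives $\rho^T(Ub/K-\hat\theta)\le0$. With $W=4Kr\sqrt n$, (A.3) then shows that on $\mathcal A$,
$$W-\rho^TUb\ge0\quad\text{whenever }J(b)\le\tau.\tag{A.4}$$

*Step 2: Factorization.* Let $\mathcal S$ be the set of feasible pairs $(b,v)$ in a description of $\{J\le\tau\}$ with $N\le\sqrt M$ blocks. Choose a point in the relative interior of $\mathcal S$. The kernel of $F_i$ at this point is contained in its kernel at every point of the affine hull of $\mathcal S$. Restrict attention to this hull, and compress each $F_i$ to the orthogonal complement of that kernel. The description is now strictly feasible.

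By conic duality, every affine function that is nonnegative on $\mathcal S$ equals, on $\mathcal S$, a nonnegative constant plus $\sum_i\operatorname{tr}\{P_iF_i(b,v)\}$ for some $P_i\succeq0$.

Let $\omega\in\mathcal A$ and $\omega'\in\mathcal B$ be two outcomes, and use primes for quantities belonging to $\omega'$. Apply duality to (A.4), and evaluate at a feasible pair $(\hat b',v')$. This gives
$$S(\omega,\omega'):=W-\rho^T\hat\theta'=\sum_{i=0}^N\operatorname{tr}\{P_i(\omega)Q_i(\omega')\},\tag{A.5}$$
where all matrices are positive semidefinite of order at most $m$. The term $i=0$ accounts for the constant. The admissible choices depend semialgebraically on $\rho$ and $\hat b'$, so they can be made measurably.

Shrink $\mathcal A$ and $\mathcal B$ so that all these matrices are bounded and both events still have probability at least $\alpha$. Let $\mathbb E$ denote expectation when $\omega$ and $\omega'$ are drawn independently, conditionally on $\mathcal A$ and $\mathcal B$, respectively. Each conditional law has density at most $1/\alpha$ with respect to the original law.

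*Step 3: Bounded factors carry little information.* Suppose that $f(\omega)$ and $g(\omega')$ satisfy $\mathbb E|f|,\mathbb E|g|\le\delta$ and $|f|,|g|\le D$. For a unit vector $a$, split the expectations according to whether $|a^Tz|$ or $|a^T\theta'|$ exceeds $\kappa$. The normal tail bound and (2) give
$$\|\mathbb Efz\|\le\delta\kappa+O(D/M),\qquad\|\mathbb Eg\theta'\|\le\delta\kappa+O(Dn^{3/2}/M).\tag{A.6}$$
We also have $\|\mathbb Eg\theta'\|\le\delta\sqrt n$. Put $T=z^T\theta'$. By independence,
$$|\mathbb E\,fgT|\le\delta^2\kappa^2+O(\delta D\kappa n^{3/2}/M).\tag{A.7}$$

Taking $f=g=1$ shows that $|\mathbb ET|=O(\kappa^2)$, and that $\|\mathbb E\rho\|$ and $\|\mathbb E\hat\theta'\|$ are $O(r)$. Moreover, $\|\rho\|\le3\sqrt n$ and $\|\hat\theta'\|\le2\sqrt n$. So, for some $W_1=O(W)$,
$$\mathbb E(S\mid\omega)\le W_1,\qquad\mathbb E(S\mid\omega')\le W_1.\tag{A.8}$$

*Step 4: An upper bound.* If $\mathbb EP_i$ or $\mathbb EQ_i$ is singular, compress both matrices to its range. This changes (A.5) only on a null set. Repeat until both means are nonsingular or the block is empty. Replacing $(P_i,Q_i)$ by $(BP_iB^T,B^{-T}Q_iB^{-1})$ for a suitable fixed $B$, we may then assume that
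$$\mathbb EP_i=\mathbb EQ_i=\operatorname{diag}(d_{i1},d_{i2},\dots),\qquad d_{iu}>0.$$

By (A.8), the $(u,u)$ entries of $P_i$ and $Q_i$ are at most $W_1/d_{iu}$, and $\sum_{i,u}d_{iu}^2=\mathbb ES\le W_1$. Put $\delta_{iuv}=\sqrt{d_{iu}d_{iv}}$. By positive semidefiniteness, the $(u,v)$ entries of $P_i$ and $Q_i$ have mean absolute value at most $\delta_{iuv}$, and absolute value at most $W_1/\delta_{iuv}$. Furthermore,
$$\sum_{i,u,v}\delta_{iuv}^2=\sum_i\Big(\sum_ud_{iu}\Big)^2\le mW_1.$$

Expand the traces in (A.5) into at most $m^2(N+1)$ products of entries, and apply (A.7) to each. Because $N\le\sqrt M$ and $M$ is superpolynomial in $n$,
$$|\mathbb E\,ST|\le mW_1\kappa^2+O\{m^2(N+1)W_1\kappa n^{3/2}/M\}=O(mW\kappa^2).$$
It follows that
$$\big|\mathbb E\,(\rho^T\hat\theta')T\big|=|W\,\mathbb ET-\mathbb E\,ST|=O(mWL)=O(n/\sqrt L).\tag{A.9}$$

*Step 5: A lower bound.* In terms of the Frobenius inner product,
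$$\mathbb E\,(\rho^T\hat\theta')T=\big\langle\mathbb Ezz^T-\mathbb Eez^T,\ \ \mathbb E\theta'\theta'^T+\mathbb Ee'\theta'^T\big\rangle.\tag{A.10}$$
The leading term is $\mathbb ET^2$. For fixed $\theta'$, the variable $T/\sqrt n$ is standard normal under the original law. So $|T|\le\alpha\sqrt n/2$ has original probability at most $\alpha/2$, and conditional probability at most $1/2$. Hence $\mathbb ET^2\ge\alpha^2n/8$.

For the other terms, $\|\mathbb Ezz^T\|_{\rm op}\le1/\alpha$, and (2) gives
$$\|\mathbb E\theta'\theta'^T\|_{\rm op}\le(\kappa^2+n^2/M)/\alpha=O(\kappa^2).$$
For any random vectors $e$ and $w$, the Cauchy–Schwarz inequality, applied to each row, gives $\|\mathbb Eew^T\|_F^2\le\|\mathbb Eww^T\|_{\rm op}\,\mathbb E\|e\|^2$. The four matrices in (A.10) therefore have Frobenius norms $O(\sqrt n)$, $O(r)$, $O(\kappa\sqrt n)$, and $O(\kappa r)$, in that order.

The three remaining terms of (A.10) total $O(\kappa r\sqrt n)=O(n/L)$. So (A.10) is at least $\alpha^2n/8-o(n)$, which contradicts (A.9).

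### Proof of Theorem 3

Rescale the columns $u_j$ of $U$ to absorb the lengths of the rows of $H$. We may then assume that the weights are $|g_j|^{-\gamma}$, where $g_j=a_j^Ty$ and the $a_j$ are fixed unit vectors. Put
$$r^2=n/L^{\gamma+2},\qquad h=\lfloor n/(16\kappa^2)\rfloor,\qquad\delta=1/\log L.$$

For any fixed subspace $V$ of dimension at most $h$, apply (2) to an orthonormal basis. With probability at least $1-hn/M$,
$$\|\Pi_V\theta\|^2\le h\kappa^2\le n/16.\tag{A.11}$$
If $U$ has rank at most $h$, this proves the theorem. So assume that its rank exceeds $h$.

*Step 1: A set of maximal volume.* We use a standard device from low-rank approximation (Goreinov and Tyrtyshnikov 2001). Choose $h$ columns spanning a parallelepiped of maximal volume, and label them $u_1,\dots,u_h$. Let $V$ be their span, and let $\Delta=\max_j\operatorname{dist}(u_j,V)>0$. Each chosen column is at distance at least $\Delta$ from the span of the other chosen columns, since otherwise an exchange would increase the volume.

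For $I\subset\{1,\dots,h\}$, the diagonal entries of $(U_I^TU_I)^{-1}$ are therefore at most $\Delta^{-2}$. So at most $h/4$ singular values of $U_I$ are below $\Delta/2$. If $|I|\ge3h/4$, then the other left singular vectors span a subspace $V_I$ of dimension at least $h/2$, and
$$\|\Pi_{V_I}w\|\le(2/\Delta)\|U_I^Tw\|\quad\text{for all }w.\tag{A.12}$$

*Step 2: A typical event.* With probability tending to 1, (A.11) and all of the following hold:

1. $\|z\|\le2\sqrt n$ and $|z^T\theta|\le r\sqrt n$.
2. For all $j$, $|g_j|\le2\kappa$ and $|\theta^T(u_j-\Pi_Vu_j)|\le\Delta\kappa$.
3. The set $\hat I=\{j\le h:|g_j|\ge\delta\}$ has at least $3h/4$ elements.
4. $\|\Pi_{V_I}z\|^2\ge h/200$ for every $I$ with $|I|\ge3h/4$.

Item 2 follows from (2), the normal tail bound, and $q\le\sqrt M$. Item 3 follows from Markov's inequality, because $P(|g_j|<\delta)\le\delta$. For item 4, use $P(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$ for $0<x<1$. With $x=1/100$, the failure probability is at most $2^h(e/100)^{h/4}\to0$. None of these events involves $\lambda$.

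*Step 3: An accurate fit needs a small $\lambda$.* On this event, suppose that $\|\hat\theta-\theta\|\le r$ for some $\lambda$. Let $\rho=y-\hat\theta$. By item 2 and (A.11),
$$\Delta\kappa\|\hat b\|_1\ge\hat\theta^T(\theta-\Pi_V\theta)\ge15n/16-r\sqrt n\ge n/2.$$
The Karush–Kuhn–Tucker (KKT) conditions and (A.3) give
$$4r\sqrt n\ge\rho^T\hat\theta=\lambda\sum_j|g_j|^{-\gamma}|\hat b_j|\ge\lambda(2\kappa)^{-\gamma}\|\hat b\|_1.$$
Hence $\lambda\le8\Delta\kappa(2\kappa)^\gamma r/\sqrt n=O(\Delta/\sqrt L)$.

*Step 4: A small $\lambda$ fits the noise.* For $j\in\hat I$, the KKT conditions give $|u_j^T\rho|\le\lambda\delta^{-\gamma}=o(\Delta)$. By (A.12), $\|\Pi_{V_{\hat I}}\rho\|=o(\sqrt h)$. Since $\hat\theta-\theta=z-\rho$, item 4 yields
$$r\ge\sqrt{h/200}-o(\sqrt h).$$
This is impossible for large $n$, because $r^2/h\to0$.

### Proof of Corollary 2

Write $\tilde X=\Gamma X/\sqrt n$, where $\Gamma$ is an $n_0\times n$ standard normal matrix. Let $\bar J(\theta)=\inf\{J(\beta):X\beta=\theta\}$. Because $J$ is a seminorm, the infimum is attained when finite, and the sublevel sets of $\bar J$ are closed. Success means that $\theta_t$ is the unique minimizer of $\bar J(\theta)$ subject to $\Gamma\theta=\Gamma\theta_t$.

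Let $\mathcal D_t$ be the closed cone generated by $\{\theta-\theta_t:\bar J(\theta)\le\bar J(\theta_t)\}$, and let $\delta_t=E\|\Pi_{\mathcal D_t}z\|^2$. By theorem II of Amelunxen, Lotz, McCoy, and Tropp (2014), success has probability at most $\eta$ whenever
$$n_0\le\delta_t-\sqrt{8n\log(4/\eta)}.\tag{A.13}$$

Now return to the model $y=\theta_t+z$. Least squares subject to $J(\beta)\le\bar J(\theta_t)$ is a $(J,1)$-procedure. Its error $e$ lies in $\mathcal D_t$ and satisfies $\|e\|^2\le z^Te$, so $\|e\|\le\|\Pi_{\mathcal D_t}z\|$. If $\delta_t\le n/(8L^3)$, then Markov's inequality shows that, given $t$, its loss is at most $n/(4L^3)$ with probability at least $1/2$.

By Theorem 2 with $m=2$, the proportion of such $t$ tends to 0. For all other $t$ and large $n$, (A.13) holds with $\eta=1/n$. This proves the first claim.

For the second claim, let $|S|\le k$ and suppose that $\theta_t$ is outside the span of $X_S$. If $n_0\ge k+1$, then $\Gamma$ is almost surely injective on the span of $\theta_t$ and $X_S$. So no solution is supported on $S$. There are finitely many such $S$, and the claim follows.
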